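# Testing for the extent of instability from the signs of a nearly-unstable process

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive process is nearly-unstable when its spectral radius has the form $1-c/n^{\alpha}$ with $0<\alpha<1$, and Badreau and Proïa have shown how to test the value of $\alpha$. Since this exponent describes a time scale and not an amplitude, we ask how much is lost when only the signs of the path are recorded. For a Gaussian AR$(p)$ process we prove that the signs form a locally asymptotically normal experiment, whose efficiency depends only on the argument $\omega$ of the dominant root. Around $1$ and $-1$ the efficiency is $\frac85(2\ln2-1)\approx0.618$, and this is the worst case. If $\omega/\pi$ is a fraction with denominator $q$, the loss is of exact order $q^{-2}$. If $\omega/\pi$ is irrational, nothing is lost. The bound is attained without knowledge of $p$ or of the other roots. Around $\pm1$ we also give an explicit estimator based on run lengths, which is efficient for $\alpha>1/2$.

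**Keywords**: Nearly unstable autoregressive process, Clipped time series, Local asymptotic normality, Excursions.

**Mathematics Subject Classification**: 62M10 - 62F05 - 62F12 - 60J55.

## 1. Introduction and Motivation

Inference for an autoregression changes in nature when a root reaches the unit circle, and it then depends on where the root lies (Chan and Wei, 1988). Triangular models describe the passage from one regime to the other. Chan and Wei (1987) placed the root at distance $c/n$ from the circle. Giraitis and Phillips (2006) and Phillips and Magdalinos (2007) treated larger distances, for which Gaussian limits reappear, and Badreau and Proïa (2023a) extended this theory to order $p$. Badreau and Proïa (2023b) then wrote the spectral radius as $\rho_n=1-c/n^\alpha$, called $\alpha$ the *extent of instability*, and built a test of $\mathcal H_0:$ "$\alpha=\alpha_0$" for a dominant root close to $1$ or to $-1$. Their statistic uses the levels of the series, the order $p$ and estimates of all the other roots.

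Inference from signs has its own history. It starts with the arcsine law for clipped Gaussian noise (Van Vleck and Middleton, 1966), used for stable autoregressions by Kedem (1980), and it includes the unit root test of Burridge and Guerre (1996), which counts level crossings. The likelihood of $n$ signs is an $n$-dimensional orthant probability, so work on one-bit sampling usually relies on lower bounds for the information (Stein, 2015, 2019). For a deterministic tone in white noise, Høst-Madsen and Händel (2000) found that clipping is unusually harmful at some frequencies. The closest work is that of Florens-Zmirou (1988, 1991), who estimated the drift of a scalar diffusion from its zeros and from the crossings of its discretization. In the scalar continuous-time setting, the information carried by the zeros can be derived from known excursion theory (see also Pitman and Yor, 1997), and we claim no priority for that part of the picture. An AR$(p)$ process is not a sampled scalar diffusion, however, and complex roots have no scalar counterpart.

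Our question comes from a simple remark. Near instability, the noise variance and the stable roots mainly set the amplitude of the path, whereas $\alpha$ sets its time scale $n^\alpha/c$. Can the extent of instability then be tested from the signs alone, and at what exact cost?

The answer is arithmetic. If the dominant roots are $\rho_ne^{\pm i\omega}$, the signs are asymptotically as informative as the whole path if and only if $\omega/\pi$ is irrational. To see why, view the process as the projection of a slow planar Ornstein–Uhlenbeck process $Z$ on a direction that turns by $\omega$ at each step. If $\omega/\pi$ has denominator $q$, the signs locate $Z$ in one of $2q$ sectors. If $\omega/\pi$ is irrational, they give the argument of $Z$, whose quadratic variation reveals $|Z|$.

Preservation of local asymptotic normality under loss of information was studied by Le Cam and Yang (1988). Here the main task is to identify the information, and in particular to show that the fine structure of the discrete signs carries nothing that disappears in the limit. Section 2 states the results and Section 3 gives some numerical consequences. After a brief conclusion in Section 4, all proofs are given in Section 5.

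## 2. A Sign Test for the Extent of Instability

For each $n$, let $(X_{n,k})_{k\in\mathbb Z}$ be the stationary solution of
$$X_{n,k}=\theta_{n,1}X_{n,k-1}+\dots+\theta_{n,p}X_{n,k-p}+\varepsilon_k,$$
where $(\varepsilon_k)$ is i.i.d. and centered with variance $\sigma^2>0$. We observe only
$$S_n=(S_{n,1},\dots,S_{n,n}),\qquad S_{n,k}=\operatorname{sgn}X_{n,k},$$
with $\operatorname{sgn}0=1$. Fix $\omega\in[0,\pi]$. Set $d=1$ if $\omega\in\{0,\pi\}$ and $d=2$ otherwise. The polynomial $\Theta_n(z)=1-\sum_j\theta_{n,j}z^j$ satisfies the following hypotheses.

**(A1)** *Dominant roots.* We have $\Theta_n(z)=(1-\rho_ne^{i\omega}z)B_n(z)$ if $d=1$, and $\Theta_n(z)=(1-\rho_ne^{i\omega}z)(1-\rho_ne^{-i\omega}z)B_n(z)$ if $d=2$.

**(A2)** *Stable part.* The polynomials $B_n$ converge to a polynomial with no zero in the closed unit disc.

**(A3)** *Spectral radius.* We have $\rho_n=1-c/n^\alpha$ with $c>0$ and $0<\alpha<1$.

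The case $d=1$ is the model of Badreau and Proïa (2023b), with a stationary start and without the requirement of distinct roots. As in their test, $c$ and the location of the limiting unit root are known.

### 2.1. The information carried by the signs

Fix $0<\alpha_0<1$. Keeping $B_n$ unchanged, let $\mathbb Q_{n,h}$ be the law of $S_n$ when
$$\alpha=\alpha_0+\frac{h}{(\ln n)\sqrt{c\,n^{1-\alpha_0}}}.\tag{2.1}$$
With Gaussian noise, the whole path carries information $d/2$ about $h$ (Lemma 5.1).

**Theorem 2.1.** *Assume (A1)–(A3) and that the noise is Gaussian. There exist a number $e(\omega)$, depending only on $\omega$, and statistics $\Delta_n^*$, computed from $S_n$ and $(\omega,c,\alpha_0)$ alone, such that under $\mathbb Q_{n,0}$ and for every $h\in\mathbb R$,*
$$\ln\frac{d\mathbb Q_{n,h}}{d\mathbb Q_{n,0}}=h\Delta_n^*-\frac{h^2}2J+o_p(1),\qquad\Delta_n^*\overset d\longrightarrow\mathcal N(0,J),\qquad J=\frac d2\,e(\omega).$$

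*Proof.* See Section 5.3. ∎

Thus $e(\omega)$ is the efficiency of the signs relative to the whole path.

**Theorem 2.2.** *If $\omega/\pi$ is irrational, then $e(\omega)=1$. If $\omega/\pi=a/q$ in lowest terms, then $e(\omega)=e_q$ depends only on $q$, and*
$$e_1=e_2=\frac85\,(2\ln2-1).$$
*Moreover, there are absolute constants $C_1,C_2>0$ such that, for all $q\ge1$,*
$$e_q\ge e_1\qquad\text{and}\qquad\frac{C_1}{q^2}\le1-e_q\le\frac{C_2}{q^2}.$$

*Proof.* See Section 5.4. ∎

Like Thomae's function, the map $x\mapsto e(\pi x)$ is continuous at the irrationals and discontinuous at the rationals.

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\epsilon)$. The test that rejects $\mathcal H_0$ in favor of "$\alpha>\alpha_0$" when $\Delta_n^*>z\sqrt J$ has asymptotic level $\epsilon$ and local power $\Phi(h\sqrt J-z)$. No test of that level based on the signs has larger local power for $h>0$, even if $p$, $B_n$ and $\sigma^2$ are known (van der Vaart, 1998, Ch. 15).

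### 2.2. An explicit procedure around $\pm1$

Let $\omega\in\{0,\pi\}$ and $\lambda_1=e^{i\omega}=\pm1$. Denote by $\ell_1,\ell_2,\dots$ the lengths of the runs of equal values in $(\lambda_1^kS_{n,k})_{1\le k\le n}$. The Langevin function $\mathcal L(x)=\coth x-1/x$ increases from $0$ to $1$ on $]0,\infty[$. Hence there is a unique $\widehat\delta_n>0$ such that
$$\frac1n\sum_j\ell_j\,\mathcal L(\widehat\delta_n\ell_j)=\frac13,\qquad\text{and we set}\qquad\widehat\alpha_n=\frac{\ln c-\ln(1-e^{-\widehat\delta_n})}{\ln n}.\tag{2.2}$$

**Theorem 2.3.** *Assume (A1)–(A3) with $\omega\in\{0,\pi\}$, and $\mathbb E|\varepsilon_1|^{2+\nu}<\infty$ for some $\nu>0$. For every $0<\alpha<1$, $(\ln n)(\widehat\alpha_n-\alpha)\to0$ in probability. If $\alpha>\frac12+\frac1{2+\nu}$, then*
$$(\ln n)\sqrt{n^{1-\alpha}}\,(\widehat\alpha_n-\alpha)\overset d\longrightarrow\mathcal N\Big(0,\frac2{c\,e_1}\Big).$$
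*Both statements remain true along sequences of exponents converging to $\alpha$.*

*Proof.* See Section 5.5. ∎

For Gaussian noise and any $\alpha>1/2$, this estimator is therefore regular and attains the bound of Theorem 2.1. It involves neither $p$ nor a test value. For $\alpha_0>\frac12+\frac1{2+\nu}$, the statistic
$$\frac{c\,e_1}2(\ln n)^2\,n^{1-\alpha_0}(\widehat\alpha_n-\alpha_0)^2$$
converges to $\chi_1^2$ under $\mathcal H_0$ and diverges for every $\alpha\ne\alpha_0$, which gives a two-sided test.

## 3. Numerical Consequences

The figures below come from the limit formulas and not from simulations. They are the asymptotic powers of the best one-sided 5% tests around $\pm1$ under (2.1), with Gaussian noise.

| Data | $h=2$ | $h=4$ | $h=6$ |
|---|---|---|---|
| Whole path | 0.41 | 0.88 | 0.995 |
| Signs | 0.30 | 0.72 | 0.955 |

Confidence intervals based on (2.2) are about 27% longer than the best ones based on the whole path. At a given spectral radius, about $1.62$ signs are worth one real observation, and no location of the dominant root requires more.

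## 4. Conclusion and Perspectives

One bit per observation retains at least 61% of the information on the extent of instability, and it retains all of it for almost every location of the dominant root. Several questions remain open. We have no closed form for $e_q$ when $q\ge3$, and we do not know whether $q^2(1-e_q)$ converges. The statistic $\Delta_n^*$ comes from a diagonal argument, so an explicit efficient procedure is still needed for complex roots and for $\alpha\le1/2$. Optimality is proved only for Gaussian noise. Finally, frequencies at distance $O(n^{-\alpha})$ from a rational multiple of $\pi$ should interpolate between $e_q$ and $1$.

## 5. Technical Developments

We take $\sigma=1$, often drop the index $n$, and write $C$ for positive constants. Put
$$\delta=-\ln\rho,\qquad T=n\delta,\qquad\lambda=\rho e^{i\omega}.$$
Both $\delta$ and $1/T$ tend to zero polynomially in $n$. Until Section 5.5, the noise is Gaussian and $\alpha=\alpha_0$.

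Identify $\mathbb R^2$ with $\mathbb C$. Let $(Z_t)_{t\in\mathbb R}$ be the stationary solution in $\mathbb R^d$ of $dZ=-Z\,dt+\sqrt2\,dW$. Let $\Gamma$ be the closure of $\{e^{ik\omega}:k\in\mathbb Z\}$, with Haar probability $du$. This group acts on $\mathbb R^d$ and preserves the law of $Z$. For an interval $I$, set
$$\mathcal S_I=\sigma(\operatorname{sgn}\langle Z_t,u\rangle:\ t\in I,\ u\in\Gamma).$$
All $\sigma$-fields are completed. If $\omega/\pi=a/q$, then $\mathcal S_I$ is generated by the signs of $\xi_j=\langle Z,e^{i\pi j/q}\rangle$, $0\le j<q$. In that case $\mathcal C_I^\eta$ denotes the larger $\sigma$-field generated by the truncated processes $(-\eta)\vee\xi_j\wedge\eta$ on $I$.

A square-integrable variable $F$ is *local* if it depends on $Z$ over a bounded interval only. We write $F_t$ for its shift by $t$, and
$$\mathcal I_T(F)=\frac1{\sqrt T}\int_0^T(F_t-\mathbb EF)\,dt,\qquad\|F\|_*^2=\lim_{T\to\infty}\mathbb E\,\mathcal I_T(F)^2=\int_{\mathbb R}\operatorname{Cov}(F,F_t)\,dt.$$
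The variable $g=\frac12(|Z_0|^2-d)$ satisfies $\|g\|_*^2=d/2$. We define
$$v=\inf\{\|g-F\|_*^2:\ F\in L^2(\mathcal S_I),\ I\text{ bounded}\},\qquad e(\omega)=1-\frac{2v}d.\tag{5.1}$$
In the rational case $v$ depends only on $q$, and we write it $v_q$.

### 5.1. Known results

**(K1)** For two jointly Gaussian families, the maximal correlation between square-integrable functions equals the maximal correlation between linear ones (Kolmogorov and Rozanov, 1960). For the past and future of $Z$ separated by a gap $s$, it is $e^{-s}$. Hence $\|F\|_*^2\le(2M+2)\operatorname{Var}F$ if $F$ depends on an interval of length $M$. Also $\mathcal I_T(F)\to\mathcal N(0,\|F\|_*^2)$ in law for bounded local $F$ (Ibragimov, 1962).

**(K2)** Marginals of log-concave functions are log-concave. A probability with a log-concave density with respect to $\mathcal N(m,s^2I_d)$ satisfies $\operatorname{Var}f\le s^2\,\mathbb E|\nabla f|^2$ (Brascamp and Lieb, 1976).

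**(K3)** If $u$ is adapted, the law of $W+\int_0^\cdot u$ on $[0,1]$ has relative entropy at most $\frac12\mathbb E\int_0^1|u|^2$ with respect to Wiener measure (Föllmer's inequality, see Lehec, 2013).

**(K4)** For nonnegative $x_i$, a filtration $(\mathcal F_i)$ and $k\ge1$, we have $\|\sum_i\mathbb E[x_i|\mathcal F_i]\|_k\le C_k\|\sum_ix_i\|_k$ (Burkholder, Davis and Gundy, 1972).

**(K5)** Partial sums of standardized i.i.d. variables with $2+\nu$ moments can be coupled with a Brownian motion so that the error at time $k$ is almost surely $o(k^{1/(2+\nu)})$ (Komlós, Major and Tusnády, 1976; Major, 1976).

**(K6)** Given the signs of a Brownian motion on a compact interval, its moduli on the components of the complement of the zero set are independent. Each one that has a vanishing end is a three-dimensional Bessel bridge, possibly with a random value at the other end. For such a bridge $r$ from $0$ to $0$ of length $\ell$,
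$$\mathbb E\exp\Big(-\frac{y^2}2\int_0^\ell r^2\Big)=\Big(\frac{y\ell}{\sinh y\ell}\Big)^{3/2}.$$
For $d=1$, the excursion measure of $Z$ has density $\exp(\ell/2-\frac14\int Z^2)$ with respect to that of $\sqrt2W$. See Revuz and Yor (1999, Ch. XI–XII) and Pitman and Yor (1997).

### 5.2. Technical lemmas

Isolate the dominant poles of $1/\Theta_n$ and apply Cauchy's estimate to the remainder. This gives
$$X_k=\operatorname{Re}(\gamma_n\zeta_k)+R_k,\qquad\zeta_k=\sum_{j\ge0}\lambda^j\varepsilon_{k-j},\qquad R_k=\sum_{j\ge0}\widetilde\psi_j\varepsilon_{k-j},\tag{5.2}$$
where $|\widetilde\psi_j|\le Cb_0^j$ for a fixed $b_0<1$, and $\gamma_n$ has a nonzero limit and is real if $d=1$. The coefficients $\psi_j=\operatorname{Re}(\gamma_n\lambda^j)+\widetilde\psi_j$ satisfy $\sum_j\psi_j\lambda^j=\bar\gamma_n/(d(1-\rho^2))+O(1)$. Hence $\operatorname{Var}X_0=|\gamma_n|^2/(d(1-\rho^2))+O(1)$, and $Y_k=X_k/\sqrt{\operatorname{Var}X_0}$ satisfies, for $m\ge0$,
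$$\mathbb E[Y_0Y_m]=\operatorname{Re}(\kappa_n\lambda^m)+O(b_0^m),\qquad\kappa_n\to1.\tag{5.3}$$

**Lemma 5.1.** *The likelihood ratio $L_n$ of $(X_1,\dots,X_n)$ under (2.1) satisfies*
$$\ln L_n=h\Delta_n-\frac{dh^2}4+o_p(1),\qquad\Delta_n=\frac d2\,\frac\delta{\sqrt T}\sum_{k=1}^n(Y_k^2-1).$$

*Proof.* The radius $\rho'$ under the alternative satisfies $\rho'-\rho\sim h\delta/\sqrt T$. The ratio of the two spectral densities therefore tends uniformly to $1$, so the first $p$ observations contribute $o_p(1)$. By partial fractions, the residual computed under the alternative is $\varepsilon_k-m_k$, where $m_k=d\operatorname{Re}(a_n\zeta_{k-1})$ and $a_n\sim e^{i\omega}h\delta/\sqrt T$. Thus
$$\ln L_n=\sum m_k\varepsilon_k-\frac12\sum m_k^2+o_p(1).$$
The sum $\sum m_k^2$ has mean tending to $dh^2/2$ and variance $O(1/T)$. Summing the identity $|\zeta_k|^2=\rho^2|\zeta_{k-1}|^2+2\operatorname{Re}(\lambda\zeta_{k-1})\varepsilon_k+\varepsilon_k^2$ gives
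$$2\sum\operatorname{Re}(\lambda\zeta_{k-1})\varepsilon_k=\sum\big((1-\rho^2)|\zeta_k|^2-1\big)+O_p(\delta^{-1}+\sqrt n).$$
This proves the expansion with $(1-\rho^2)|\zeta_k|^2$ in place of $Y_k^2$. Finally,
$$X_k^2=\frac{|\gamma_n|^2}d|\zeta_k|^2+\frac{d-1}2\operatorname{Re}(\gamma_n^2\zeta_k^2)+2R_k\operatorname{Re}(\gamma_n\zeta_k)+R_k^2.$$
By Isserlis' formula, the sums of the last three terms have variances $O(n\delta^{-2})$, $O(n\delta^{-1})$ and $O(n)$. The first bound uses $e^{2i\omega}\ne1$ when $d=2$. These terms enter $\Delta_n$, once centered, with a factor $O(\delta^2/\sqrt T)$, so they are negligible. ∎

The next lemma embeds $Y$ in $Z$. What matters is that the remainder is independent of $Z$.

**Lemma 5.2.** *For $n$ large, $Y$ can be realized as*
$$Y_k=\sqrt{1-\delta^{1/6}}\;Y_k^0+N_k,\qquad Y_k^0=\frac1{\sqrt\delta}\int_0^{\sqrt\delta}\langle Z_{k\delta+s},e^{ik\omega}\rangle\,ds,\tag{5.4}$$
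*where $N$ is stationary Gaussian, independent of $Z$, and $\mathbb EN_0^2=O(\delta^{1/6})$. If $\omega/\pi$ is rational and $\eta>0$, then $S_n$ coincides, with probability tending to one, with a $\mathcal C_{\mathbb R}^\eta\vee\sigma(N)$-measurable vector.*

*Proof.* Let $x$ be the distance modulo $2\pi$ from a frequency to $\{\pm\omega\}$. On the unit circle,
$$|\Theta_n|^{-2}=K_n(\delta^2+x^2)^{-1}(1+O(x+\delta)),$$
where $K_n$ has a positive limit. Integration gives $\operatorname{Var}X_0=dK_n/(2\delta)+O(\ln(1/\delta))$. So the spectral density $f$ of $Y$, with respect to normalized arc length, satisfies
$$f=\frac1d\,\frac{2\delta}{\delta^2+x^2}\big(1+O(x+\delta\ln(1/\delta))\big),\qquad f\ge\delta/C.$$
The sequence $Y^0$ is stationary. By Poisson summation, its spectral density is
$$f^0=\frac1d\,\frac{2\delta}{\delta^2+x^2}\left(\frac{\sin(x/(2\sqrt\delta))}{x/(2\sqrt\delta)}\right)^2+O(\delta^2).$$
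For $x\le\delta^{1/5}$ we get $f^0/f\le1+O(\delta^{1/5})$. For $x>\delta^{1/5}$ we get $f^0=O(\delta^{6/5})\le f$. Hence $f-(1-\delta^{1/6})f^0$ is nonnegative, and we take it as the spectral density of $N$. The variance bound follows from $\operatorname{Var}Y^0_0=1-O(\sqrt\delta)$.

With probability tending to one, $\max_{k\le n}|N_k|<\eta/4$ and $Z$ oscillates by less than $\eta/4$ on every window in (5.4) with $1\le k\le n$. On this event, truncating the integrand at $\pm\eta$ does not change the sign of $Y_k$. Indeed, either the truncation has no effect, or the integrand has constant sign and modulus at least $3\eta/4$ on the whole window. ∎

From now on we work with (5.4). A *pattern* consists of a function $f$ on $\mathbb R^r$ depending only on signs, points $(t_j,u_j)\in[0,\infty[\times\Gamma$, and lags $k_j=k_j(n)\ge0$ with $k_j\delta\to t_j$ and $e^{ik_j\omega}\to u_j$. Such lags exist for any choice of points. The pattern is *regular* if the $t_j$ are distinct. Put
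$$f_k=f\big((Y_{k+k_j})_j\big),\qquad F^u=f\big((\langle Z_{t_j},uu_j\rangle)_j\big),\qquad\bar F=\int_\Gamma F^u\,du,$$
$$H_n(f)=\frac\delta{\sqrt T}\sum_{k=1}^{n-K}(f_k-\mathbb Ef_0),\qquad K=\max_jk_j.$$

**Lemma 5.3.** *For every pattern, $\operatorname{Var}H_n(f)\to\|\bar F\|_*^2$. For a regular pattern, $H_n(f)-\mathcal I_T(\bar F)\to0$ in $L^2$. Likewise, $\Delta_n-\mathcal I_T(g)\to0$ in $L^2$.*

*Proof.* By (5.4),
$$\sup_k\big\|f_k-(F^{e^{ik\omega}})_{k\delta}\big\|_2\to0.\tag{5.5}$$
For $m>K$, the part of $Y_{m+k_j}$ due to the noise up to time $K$ has standard deviation at most $C\rho^{m-K}$. Removing it changes the sign with probability at most $C\rho^{m-K}$. Since $K\delta$ is bounded, $|\operatorname{Cov}(f_0,f_m)|\le C\rho^{|m|}$.

The map $(t,u)\mapsto\operatorname{Cov}(F^1,F_t^u)$ is continuous, and $(e^{im\omega})$ is equidistributed in $\Gamma$. By (5.5) and dominated convergence,
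$$\operatorname{Var}H_n(f)\to\int_{\mathbb R}\int_\Gamma\operatorname{Cov}(F^1,F_t^u)\,du\,dt=\|\bar F\|_*^2.$$

For a regular pattern, the Gaussian vectors defining $f_k$ and $F_t^u$ are each uniformly nondegenerate, and their cross-covariances are $O(e^{-|t-k\delta|})$. By (K1), $|\operatorname{Cov}(f_k,\bar F_{k\delta+s})|\le Ce^{-|s|}$. By (5.5) and rotation invariance, this covariance tends to $\operatorname{Cov}(\bar F,\bar F_s)$ uniformly in $k$. So the covariance of $H_n(f)$ and $\mathcal I_T(\bar F)$ has the same limit as their variances, which proves the second claim.

The same proof applies to $f(y)=\frac d2(y^2-1)$ with $k_1=0$, for which $\bar F=g$. In that case (K1) gives both covariance bounds. ∎

In the next two lemmas $\omega/\pi$ is rational. For $M\ge1$, set
$$G=\int_0^Mg_t\,dt,\qquad D=G-\mathbb E[G\,|\,\mathcal S_{[0,M]},Z_0,Z_M],\qquad b_M=\mathbb ED^2.$$
Define $D^\eta$ and $b_M^\eta$ in the same way, with $\mathcal C^\eta$ in place of $\mathcal S$. The use of log-concavity to obtain forgetting, in the next proof, is in the spirit of Whiteley (2021).

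**Lemma 5.4.** *We have $b_M\le\mathbb E\operatorname{Var}(G|\mathcal S_{\mathbb R})\le b_M+2d$ and*
$$\sqrt{b_M/M}\le\sqrt v\le\sqrt{b_M/M}+4/\sqrt M.\tag{5.6}$$

*Proof.* Let $D'=\mathbb E[G|\mathcal S_{[0,M]},Z_0,Z_M]-\mathbb E[G|\mathcal S_{[0,M]}]$. We first show that $\mathbb ED'^2\le2d$.

Fix $0<t<M$ and a finite grid of $[0,M]$ containing $0,t,M$. Let $\mathcal G$ be generated by the signs at the grid times. Conditioning on $\mathcal G$ confines each grid value of $Z$ to a convex set. By (K2), the conditioned chain has transition kernels
$$P(z,dy)\propto\exp\Big(-\frac{|y-az|^2}{2(1-a^2)}\Big)\psi(y)\,dy,$$
where $-\ln a$ is the time step and $\psi$ is log-concave. The derivative of $Pf$ in a unit direction $w$ is $a(1-a^2)^{-1}\operatorname{Cov}_{P(z,\cdot)}(f,\langle w,\cdot\rangle)$. Cauchy–Schwarz and (K2) then give $|\nabla Pf|^2\le a^2P|\nabla f|^2$. By iteration,
$$\big|\nabla_z\mathbb E[g_t|\mathcal G,Z_0=z]\big|^2\le e^{-2t}\,\mathbb E\big[|Z_t|^2\,\big|\,\mathcal G,Z_0=z\big].$$
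Applying (K2) to the law of $Z_0$ given $\mathcal G$, we obtain
$$\|\mathbb E[g_t|\mathcal G,Z_0]-\mathbb E[g_t|\mathcal G]\|_2\le\sqrt d\,e^{-t}.$$
Conditioning also on $Z_0$ only adds a log-concave factor to the time-reversed chain. So the further effect of conditioning on $Z_M$ is at most $\sqrt d\,e^{-(M-t)}$ in $L^2$. Refine the grid and integrate in $t$. This writes $D'$ as the sum of two orthogonal terms of norm at most $\sqrt d$, so $\mathbb ED'^2\le2d$.

The upper bound in the first assertion follows. The lower bound holds because, by the Markov property, $D=G-\mathbb E[G|\mathcal S_{\mathbb R},Z_0,Z_M]$.

Given $\mathcal S_{\mathbb R}$ and $(Z_{iM})_{i\in\mathbb Z}$, the blocks of length $M$ are independent. Hence the shifts $D_{iM}$ are mutually orthogonal, and for $T\in M\mathbb N$ the mean conditional variance of $\mathcal I_T(g)$ is $b_M/M$. This gives $v\ge b_M/M$.

Conversely, take $F=\mathbb E[G|\mathcal S_{[0,M]}]/M$. Since $\|g-G/M\|_*=0$, we have $\sqrt v\le(\|D\|_*+\|D'\|_*)/M$. Writing $\int_0^TD_t\,dt=\int_0^M\sum_{0\le i<T/M}D_{s+iM}\,ds$ gives $\|D\|_*^2\le Mb_M$. By (K1), $\|D'\|_*^2\le2d(2M+2)\le16M$. ∎

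**Lemma 5.5.** *We have $b_M^\eta\to b_M$ as $\eta\downarrow0$.*

*Proof.* By backward martingale convergence, it suffices to show that
$$\bigcap_{\eta>0}\big(\mathcal C_{[0,M]}^\eta\vee\sigma(Z_0,Z_M)\big)=\mathcal S_{[0,M]}\vee\sigma(Z_0,Z_M).\tag{5.7}$$

Consider first a scalar Brownian motion with Gaussian start on a compact interval, and condition on its signs. For each independent piece in (K6), an event determined by the truncation at every level is, up to null sets, determined by arbitrarily small neighborhoods of the vanishing ends. On such neighborhoods the law is absolutely continuous with respect to that of independent Bessel processes started at $0$. By Blumenthal's law, the event is trivial.

Conditional expectations of products factorize over the pieces. So the $\sigma$-fields of the truncated path decrease to that of the signs. This property is preserved under finite independent products, under adjunction of an independent variable, and under absolutely continuous changes of measure. By Girsanov's theorem and the Markov property, it therefore holds for
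$$\big(Z_0,\ Z_M,\ \xi_{j_1}|_{I_1},\dots,\xi_{j_r}|_{I_r}\big)\tag{5.8}$$
whenever $I_1,\dots,I_r\subset\,]0,M[$ are disjoint compact intervals, with $Z_0$ and $Z_M$ left untruncated. Let $\mathcal D^\eta$ be the corresponding $\sigma$-fields.

Almost surely, the zero sets of the $\xi_j$ in $[0,M]$ are disjoint compact subsets of $]0,M[$, because a planar $Z$ avoids the origin. The probability space is thus covered by countably many events $E\in\mathcal S_{[0,M]}$ of the following form. One prescribes rational intervals and indices as in (5.8), and requires each $\xi_j$ to have a given strict sign on each component of the closure of $[0,M]\setminus\bigcup_{i:\,j_i=j}I_i$.

Let $E^\eta\subset E$ be the event that moreover $|\xi_j|>\eta$ on these components, so that $E^\eta\uparrow E$. If $A$ belongs to the left side of (5.7), then $A\cap E^\eta=A_\eta\cap E^\eta$ for some $A_\eta\in\mathcal D^\eta$. Hence $A\cap E=(\liminf_mA_{1/m})\cap E$. This lower limit lies in $\bigcap_\eta\mathcal D^\eta$, so $A\cap E$ belongs to the right side of (5.7). A countable union concludes the proof. ∎

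Now let $d=1$. By (K6), with a suitable normalization of local time, the excursion lengths of $Z$ have Lévy measure
$$\Pi(d\ell)=e^{\ell/2}(2\sinh\ell)^{-3/2}\,d\ell.$$
Differentiating the Laplace transform in (K6) at $y=1$ shows that the mean of $\int Z^2$ over an excursion of length $\ell$ is $3\ell\mathcal L(\ell)$. The mean of $\int g_t\,dt$ over that excursion is therefore
$$s(\ell)=\frac\ell2\,\big(3\mathcal L(\ell)-1\big).$$

**Lemma 5.6.** *We have $\int\ell\,d\Pi=\pi/2$, $\int s\,d\Pi=0$ and*
$$\int s^2\,d\Pi=\frac32\int\ell^2\mathcal L'(\ell)\,d\Pi=\frac{2\pi}5\,(2\ln2-1).$$

*Proof.* Put $x=\sqrt{e^{2\ell}-1}$ and $\Lambda=\ln(1+x^2)$. Then $d\Pi=dx/x^2$, $\ell=\Lambda/2$ and $2s=(1+3/x^2)\Lambda-3$. The first identity follows by parts. Differentiation shows that
$$\frac{2s}{x^2}=\frac d{dx}\Big[\frac1x-\frac{(1+x^2)\Lambda}{x^3}\Big],$$
$$\frac{4s^2}{x^2}=\frac d{dx}\Big[-\Big(\frac1x+\frac2{x^3}+\frac9{5x^5}\Big)\Lambda^2+\Big(\frac{26}{5x}+\frac{18}{5x^3}\Big)\Lambda-\frac9{5x}\Big]+\frac{16}5\,\frac{\Lambda-1}{1+x^2}.$$
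Both brackets vanish at $0$ and at $\infty$, and $\int_0^\infty\Lambda/(1+x^2)\,dx=\pi\ln2$. This gives $\int s\,d\Pi$ and $\int s^2d\Pi$.

Finally, $\frac32\ell^2\mathcal L'=\ell s'-s$, and the density $\varpi$ of $\Pi$ satisfies $\ell\varpi'=-(s+\frac32)\varpi$. Integration by parts gives $\int\ell s'\,d\Pi=\int s(s+\frac12)\,d\Pi=\int s^2d\Pi$. ∎

### 5.3. Proof of Theorem 2.1

*Step 1: removing the stable roots.* For a regular pattern, $H_n(f)$ is computable from the signs except for its centering $\mathbb Ef_0$. We estimate the centering through (5.3).

Let $j_0=\lceil\ln^2n\rceil$ and $j_0\le j<j_0+d$. Along any subsequence on which $e^{ij\omega}\to w$, the product $S_kS_{k+j}$ defines a pattern with
$$\bar F=\int_\Gamma\operatorname{sgn}\langle Z_0,u\rangle\operatorname{sgn}\langle Z_0,uw\rangle\,du=1-\frac2\pi|\arg w|\quad\text{a.s.}$$
In the rational case, this identity holds because $\langle Z_0,u\rangle>0$ for exactly $q$ consecutive $2q$-th roots of unity $u$. Since $\bar F$ is constant, Lemma 5.3 and the arcsine law give
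$$\widehat r_j:=\sin\Big(\frac\pi{2(n-j)}\sum_{k=1}^{n-j}S_kS_{k+j}\Big)=\mathbb E[Y_0Y_j]+o_p(T^{-1/2}).$$
Define $\widehat\kappa_n\in\mathbb R^d$ by the $d$ equations $\operatorname{Re}(\widehat\kappa_n\lambda^j)=\widehat r_j$. This linear system has a bounded inverse, so $\widehat\kappa_n-\kappa_n=o_p(T^{-1/2})$.

Let $\mu_n(\kappa)$ be the mean of $f$ under the centered Gaussian law with unit variances and correlations $\operatorname{Re}(\kappa\lambda^{|k_i-k_j|})$, and $0$ if there is no such law. By regularity, $\mu_n$ is Lipschitz near $\kappa=1$, uniformly for large $n$. By (5.3), $\mathbb Ef_0=\mu_n(\widehat\kappa_n)+o_p(T^{-1/2})$. Replacing $\mathbb Ef_0$ by $\mu_n(\widehat\kappa_n)$ thus gives a statistic
$$\widehat H_n(f)=\mathcal I_T(\bar F)+o_p(1).$$
This holds along every sequence satisfying (A2). It therefore holds uniformly over each compact set $\mathcal B_m$ of real polynomials of degree at most $m$ with constant term $1$ and no zero in $\{|z|<1+1/m\}$.

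*Step 2: construction of $\Delta_n^*$.* Functions of finitely many signs at distinct times are dense in $L^2(\mathcal S_I)$. Shifting $F$ does not change $\|g-F\|_*$, and averaging $F$ over $\Gamma$ does not increase it. By (K1), there are thus regular patterns $f^{(m)}$ with $\|g-\bar F^{(m)}\|_*^2\to v$. By the projection theorem, $\|\bar F^{(m)}\|_*^2\to d/2-v=J$.

Set $\Delta_n^*=\widehat H_n(f^{(m_n)})$ and $V_n=\mathcal I_T(g-\bar F^{(m_n)})$. If $m_n\to\infty$ slowly enough, then Step 1, (K1) and Lemma 5.3 give
$$\Delta_n^*\overset d\longrightarrow\mathcal N(0,J),\qquad\Delta_n=\Delta_n^*+V_n+o_p(1),\qquad\mathbb EV_n^2\to v.\tag{5.9}$$
Because of the uniformity over $\mathcal B_m$, the sequence $m_n$ can be chosen independently of $p$ and $(B_n)$.

*Step 3: the signs say nothing about $V_n$.* We claim that, for all $y\in\mathbb R$ and all complex functions $\phi_n$ of $S_n$ with $|\phi_n|\le1$,
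$$\mathbb E\big[\phi_n\,(e^{iyV_n}-e^{-y^2v/2})\big]\to0.\tag{5.10}$$
In the irrational case this is immediate, since $v=0$ by Section 5.4, which does not use the present proof.

In the rational case, fix $M$ and $\eta$, and let $\mathcal K=\mathcal C_{\mathbb R}^\eta\vee\sigma(N)\vee\sigma(Z_{iM}:i\in\mathbb Z)$. By Lemma 5.2, we may assume that $\phi_n$ is $\mathcal K$-measurable. As $N$ is independent of $Z$,
$$V_n':=V_n-\mathbb E[V_n|\mathcal K]=\frac1{\sqrt T}\sum_{0\le i<\lfloor T/M\rfloor}D_{iM}^\eta+o_{L^2}(1).$$
Given $\mathcal K$, the summands are independent and centered. Their conditional second moments and tail second moments form stationary ergodic sequences. By the ergodic theorem and Lindeberg's theorem,
$$\mathbb E[e^{iyV_n'}|\mathcal K]\to\exp\big(-y^2b_M^\eta/(2M)\big)\quad\text{in probability}.$$
By orthogonality, $\mathbb E(V_n-V_n')^2\to v-b_M^\eta/M$. Lemmas 5.4 and 5.5 make this limit arbitrarily small if we take $M$ large and then $\eta$ small. This proves (5.10).

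*Step 4: conclusion.* The likelihood ratio of the signs is $\mathbb E[L_n|S_n]$. Put $L_n^*=\exp(h\Delta_n^*-h^2J/2)$ and, for $A>0$,
$$\phi_n=\mathbb 1_{\{|\Delta_n^*|\le A\}}\operatorname{sgn}\big(\mathbb E[L_n|S_n]-L_n^*\big).$$
By (5.10), in every subsequential limit of $(\phi_n,\Delta_n^*,V_n)$ the last coordinate is $\mathcal N(0,v)$ and independent of the first two. By Lemma 5.1 and (5.9),
$$L_n=L_n^*\exp\big(hV_n-h^2v/2+o_p(1)\big).$$
Both $L_n$ and its limit in law have mean one, so $(L_n)$ is uniformly integrable. Hence $\mathbb E[\phi_n(L_n-L_n^*)]\to0$, that is,
$$\mathbb E\Big[\mathbb 1_{\{|\Delta_n^*|\le A\}}\,\big|\mathbb E[L_n|S_n]-L_n^*\big|\Big]\to0.$$
Since $A$ is arbitrary and $(\Delta_n^*)$ is tight, the theorem follows. ∎

### 5.4. Proof of Theorem 2.2

*The cases $q=1,2$.* Let $d=1$, and let $\Sigma_M$ be the sum of $s(\ell)$ over the excursions of $Z$ that start in $[0,M]$. The waiting time for the next zero has exponential tails, so $\mathbb E[G|\mathcal S_{\mathbb R}]=\Sigma_M+O_{L^2}(1)$.

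By Itô's excursion theory and Lemma 5.6, $\Sigma_M$ is a centered Lévy process stopped at the local time accumulated on $[0,M]$. This stopping time has mean $M/\int\ell\,d\Pi=2M/\pi$ and is almost surely equivalent to its mean. Wald's identity and Anscombe's theorem give
$$\frac{\mathbb E\Sigma_M^2}M=J_1:=\frac45(2\ln2-1),\qquad\frac{\Sigma_M}{\sqrt M}\overset d\longrightarrow\mathcal N(0,J_1).\tag{5.11}$$
Since $\mathbb EG^2/M\to1/2$, Lemma 5.4 gives $v_1=1/2-J_1$, that is, $e_1=2J_1$.

For $q=2$, the processes $\xi_0$ and $\xi_1$ are independent scalar copies. So $b_M$ is doubled, $v_2=2v_1$, and $e_2=e_1$.

*The bound $e_q\ge e_1$.* Let $q\ge2$. Take a competitor $F$ in (5.1) for the scalar problem. By symmetrization we may assume that it is even. Let $\Psi=g-F$ be the scalar residual and $\Psi^{(j)}$ its value on $\xi_j$.

An even centered functional has only Wiener chaoses of even order at least two. The processes $\xi_j$ and $\xi_k$ have correlation $\cos(\pi(j-k)/q)$, so
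$$\Big\|\frac2q\sum_j\Psi^{(j)}\Big\|_*^2\le\frac4{q^2}\sum_{j,k}\cos^2\Big(\frac{\pi(j-k)}q\Big)\|\Psi\|_*^2=2\|\Psi\|_*^2.$$
The planar $g$ equals $\frac2q\sum_j\frac12(\xi_j(0)^2-1)$. Hence $v_q\le2v_1$, which means $e_q\ge e_1$.

*The lower bound on $v_q=1-e_q$, for $q\ge2$.* We push the path outwards without changing its signs.

Let $\vartheta=\pi/q$. Let $\psi$ be the continuous function that rounds an angle to the direction of a half-line of $\bigcup_j\{\xi_j=0\}$ when it lies within $\vartheta/4$ of one, and that is linear in between. Define
$$\mathsf V(\varrho e^{i\theta})=\big((\varrho-1)_+\wedge1\big)\,e^{i\psi(\theta)}.$$
This field is bounded by $1$ and is Lipschitz with an absolute constant. Within distance $1/(2q)$ of any of the $q$ lines, it is parallel to that line.

We track $Z$ by an absolutely continuous path, using the pursuit strategy of Lifshits and Setterqvist (2015). With $r=1/(8q)$, let each coordinate of $U$ solve
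$$dU=\sqrt2\,dW-\frac\pi r\tan\Big(\frac{\pi U}{2r}\Big)dt,$$
driven by the corresponding coordinate of $W$. Start it, independently of $Z$, from its invariant density, which is proportional to $\cos^2(\pi x/(2r))$. It stays in $]-r,r[$, and its drift has mean square $\pi^2/r^2$. So $\bar Z=Z-U$ is absolutely continuous, with
$$|Z-\bar Z|<\frac1{4q},\qquad\mathbb E|\bar Z_t'|^2\le Cq^2.$$

For $0<\epsilon\le1/(4q)$ and $0\le t\le1$, set
$$\widetilde Z_t=Z_t+\epsilon\,t(1-t)\,\mathsf V(\bar Z_t).$$
If $Z_t$ is within $1/(4q)$ of a line, the displacement is parallel to that line. Otherwise it is too small to cross it. Thus $\widetilde Z$ has the same signs and endpoints as $Z$. By (K3) and Pinsker's inequality, the two laws are within $C\epsilon q$ in total variation.

Take $M=1$. The event $\{\min_{[0,1]}|Z|\ge3\}$ has a fixed probability $p_0>0$. On it, $\langle Z_t,\mathsf V(\bar Z_t)\rangle\ge1$, and hence
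$$D(\widetilde Z)-D(Z)=G(\widetilde Z)-G(Z)\ge\epsilon/6.$$
One of $|D(Z)|$ and $|D(\widetilde Z)|$ is then at least $\epsilon/12$. Chebyshev's inequality gives $p_0\le288\,b_1/\epsilon^2+C\epsilon q$. Taking $\epsilon$ to be a small multiple of $1/q$ yields $v_q\ge b_1\ge C_1/q^2$.

*The upper bound on $v_q$.* We may assume that $q$ is large. Consider the stationary point process of times at which $Z$ hits a line other than the last one visited. It is $\mathcal S_{\mathbb R}$-measurable. Let $t_0<t_1<\cdots$ be its nonnegative points and $\mathcal F_i$ the past of $Z$ at $t_i$. Put
$$\varrho_i=|Z_{t_i}|,\qquad\tau_i=t_{i+1}-t_i,\qquad\chi_i=\frac{6\,\tau_i^2}{5\,\vartheta^2}-\int_{t_i}^{t_{i+1}}|Z_t|^2dt.$$

By the skew-product representation, $e^tZ_{t_i+t}/Z_{t_i}=\exp(\beta_a+\mathrm i\beta_a')$ with $a=\int_0^t2|Z_{t_i+s}|^{-2}ds$, where $\beta$ and $\beta'$ are Brownian motions independent of each other and of $\mathcal F_i$. Let $\varsigma$ be the exit time of $\beta'$ from $]-\vartheta,\vartheta[$, and $Q_m=\int_0^\varsigma e^{m\beta_a}da$. Inverting the clock gives
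$$\tau_i=\tfrac12\ln(1+\varrho_i^2Q_2),\qquad\tfrac12\varrho_i^4Q_4\,e^{-4\tau_i}\le\int_{t_i}^{t_{i+1}}|Z_t|^2dt\le\tfrac12\varrho_i^4Q_4.$$
In particular, $|\tau_i^2-\frac14\varrho_i^4Q_2^2|\le\varrho_i^6Q_2^3$, and the integral is within $\varrho_i^6Q_2Q_4$ of $\frac12\varrho_i^4Q_4$.

The variable $\varsigma/\vartheta^2$ has mean $1$, second moment $5/3$ and an exponential moment. Therefore
$$\mathbb EQ_2^2=\tfrac53\vartheta^4+O(\vartheta^6),\qquad\mathbb EQ_4=\vartheta^2+O(\vartheta^4),\qquad\mathbb EQ_m^k=O(\vartheta^{2k})\quad(m,k\le4).$$
The leading terms in the conditional mean of $\chi_i$ cancel, and we obtain
$$|\mathbb E[\chi_i|\mathcal F_i]|\le C\vartheta^4(\varrho_i^4+\varrho_i^6),\qquad\mathbb E[\chi_i^2|\mathcal F_i]\le C\vartheta^4\varrho_i^8.\tag{5.12}$$

The formula for $\tau_i$ also gives $\vartheta^2(\varrho_i^2\wedge1)\le C\,\mathbb E[\tau_i\wedge1|\mathcal F_i]$. Since $\sum_{t_i\le1}(\tau_i\wedge1)\le2$, (K4) bounds $\sum_{t_i\le1}\vartheta^2(\varrho_i^2\wedge1)$ in $L^4$, uniformly in $q$. The variable $\sup_{[0,1]}|Z|$ has all moments. By Hölder's inequality and stationarity,
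$$\Big\|\sum_{t_i\le M}\vartheta^2\varrho_i^m\Big\|_2\le CM,\qquad m=4,6,8.$$
Split $\sum_{t_i\le M}\chi_i$ into a martingale and its compensator. By (5.12), its $L^2$ norm is at most $C(\vartheta\sqrt M+\vartheta^2M)$.

The time $t_0$ is at most the time needed for the argument of $Z$ to move by $\pi/2$. That is a zero of a scalar Ornstein–Uhlenbeck process, so $t_0$ has exponential tails uniformly in $q$. The end effects at $0$ and $M$ are therefore $O_{L^2}(1)$. Since $\sum_{t_i\le M}\tau_i^2$ is $\mathcal S_{\mathbb R}$-measurable,
$$b_M\le\mathbb E\operatorname{Var}(G|\mathcal S_{\mathbb R})\le C(1+\vartheta^2M+\vartheta^4M^2).$$
Taking $M=q^2$ in (5.6) gives $v_q\le C_2/q^2$.

*The irrational case.* Here $\Gamma$ is the whole circle, so $v\le v_q$ for every $q\ge2$. Hence $v=0$. ∎

### 5.5. Proof of Theorem 2.3

Multiplying $X_k$ by $(-1)^k$ reduces $\omega=\pi$ to $\omega=0$ with noise $(-1)^k\varepsilon_k$. Property (K5) applies to this noise after grouping the terms in pairs. So let $\omega=0$.

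Let $(\mathsf s_k)_{k\in\mathbb Z}$ be the two-sided partial sums of the noise, and $\mathsf w$ a Brownian motion coupled with them by (K5). Summation by parts gives
$$\zeta_k=\mathsf s_k-\delta\int_0^\infty e^{-\delta x}\,\mathsf s_{k-\lceil x\rceil}\,dx,$$
while
$$Z_t=\sqrt{2\delta}\Big(\mathsf w_{t/\delta}-\delta\int_0^\infty e^{-\delta x}\,\mathsf w_{t/\delta-x}\,dx\Big)$$
is a version of the scalar process $Z$. Since $\max_{k\le n}|R_k|=O_p(n^{1/(2+\nu)})$, (5.2) yields
$$\sup_{0\le t\le T}\Big|\frac{\sqrt{2\delta}}{\gamma_n}X_{\lceil t/\delta\rceil}-Z_t\Big|=O_p\big(\sqrt\delta\,n^{1/(2+\nu)}\big).\tag{5.13}$$

Let $\ell(t)$ be the length of the excursion of $Z$ containing $t$. Let $\ell^{(n)}(t)$ be $\delta$ times the length of the run containing $\lceil t/\delta\rceil$. Set
$$\mathcal M_n(x)=\frac1T\int_0^T\mathcal L\big(x\ell^{(n)}(t)\big)dt,\qquad\mathcal M(x)=\frac1T\int_0^T\mathcal L\big(x\ell(t)\big)dt.$$
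By (2.2), $\widehat x=\widehat\delta_n/\delta$ solves $\mathcal M_n(\widehat x)=1/3$.

Suppose that the supremum in (5.13) is less than $\eta\le1$. For $|Z_t|>\eta$, let $I^\pm(t)$ be the component containing $t$ of $\{s:\operatorname{sgn}(Z_t)Z_s>\mp\eta\}$. If $I^+(t)\subset[0,T]$, both the rescaled run and the excursion lie between $I^-(t)$ and $I^+(t)$. By the strong Markov property and reversibility, the mean difference of the lengths of these two intervals is at most twice the mean passage time from $\eta$ to $-\eta$, which is
$$\int_{-\eta}^\eta e^{x^2/2}\int_x^\infty e^{-y^2/2}\,dy\,dx=O(\eta).$$
The remaining times $t\in[0,T]$ have mean measure $O(\eta T+1)$. As $\mathcal L$ is bounded and Lipschitz,
$$\sup_{0<x\le2}|\mathcal M_n(x)-\mathcal M(x)|=O_p\big(\sqrt\delta\,n^{1/(2+\nu)}+T^{-1}\big).\tag{5.14}$$

By the ergodic theorem, $\mathcal M(x)\to m(x)=\frac2\pi\int\ell\,\mathcal L(x\ell)\,d\Pi$. The function $m$ is strictly increasing, and Lemma 5.6 gives $m(1)=1/3$ and $m'(1)=2J_1/3$.

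For consistency, cut the sample into blocks with lengths between $n'$ and $2n'$, where $n'=n\wedge\lfloor\delta^{-1-\nu/4}\rfloor$. The proof of (5.14) applies to the average over each block, with $n'$ in place of $n$, and the error now tends to zero. Each block average is bounded, so it converges to $m(x)$ in $L^1$, uniformly over the blocks. Hence $\mathcal M_n(x)\to m(x)$, and by monotonicity $\widehat x\to1$ in probability.

If $\alpha>\frac12+\frac1{2+\nu}$, the error in (5.14) is $o_p(T^{-1/2})$. Moreover, $\frac32T(\mathcal M(1)-\frac13)=\Sigma_T+O_p(1)$. Since $x^2\mathcal L''(x)$ is bounded, $\mathcal M'\to m'$ uniformly near $1$. The mean value theorem and (5.11) give
$$\sqrt T\,(\widehat x-1)=-\frac{\Sigma_T}{J_1\sqrt T}+o_p(1)\overset d\longrightarrow\mathcal N(0,2/e_1).$$
Finally, $(\ln n)(\widehat\alpha_n-\alpha)=-(\widehat x-1)(1+o_p(1))$ and $T\sim cn^{1-\alpha}$, which gives both assertions. The estimates only require $\delta=n^{-\alpha+o(1)}$, so they also hold along convergent sequences of exponents. ∎
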